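\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[top=30truemm,bottom=30truemm,left=20truemm,right=20truemm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\providecommand{\keywords}[1]{\textbf{\textit{Keywords:}} #1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of asymptotic dominance\\ for circulant correlation structure models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okudo and Sei proved that, in log-linear circulant correlation structure models, Bayesian prediction with a uniform prior asymptotically dominates prediction with the Jeffreys prior under the Kullback--Leibler (KL) risk. We give a short proof in which the Jeffreys prior is never evaluated. An expansion in principal minors shows that the determinant of the Fisher information is the normalizing constant of a finite exponential family. The theorem then reduces to the fact that a nonconstant random vector has positive variance.
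\end{abstract}

\vspace{0.5cm}

\keywords{Bayesian prediction, Jeffreys prior, principal minors, shrinkage priors}

\section{Introduction}

This paper concerns Bayesian prediction in Gaussian models with an unknown covariance matrix. A general way to improve on the Jeffreys prior was found by \cite{komaki2006}, who related the asymptotic KL risk to superharmonic functions on the model manifold. For bivariate data, \cite{sei2022} obtained a minimax predictive density from a prior that is uniform in Fisher's $z$-transformation of the correlation. \cite{okudo2025} introduced circulant correlation structure models, extended that prior to them, and proved that it asymptotically dominates the Jeffreys prior in every dimension.

Our purpose is to simplify the proof of this last result. The model consists of the distributions $\mathrm{N}_p(0,\Sigma)$ with
\begin{equation}\label{eq:model}
 \Sigma=DRD,\qquad D=\diag(e^{\beta_1},\dots,e^{\beta_p}),\qquad
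 R=\sum_{k=1}^p\lambda_kq_kq_k^*,\qquad \lambda_k=\exp(a_k^\top\theta),
\end{equation}
where $\theta\in\mathbb{R}^d$ $(d\geq1)$ and $\beta\in\mathbb{R}^p$ are unknown. The vectors
\[
 q_k=p^{-1/2}\bigl(\omega^{(i-1)(k-1)}\bigr)_{i=1}^p,\qquad \omega=\exp(2\pi\sqrt{-1}/p),
\]
form the orthonormal Fourier basis of $\mathbb{C}^p$. The fixed vectors $a_1,\dots,a_p$ span $\mathbb{R}^d$ and satisfy
\begin{equation}\label{eq:conditions}
 \sum_{k=1}^pa_k=0,\qquad a_k=a_{p+2-k}\quad(2\leq k\leq p).
\end{equation}
These two conditions say that $R$ has determinant one and is real. The spanning condition says that the vectors $\partial\log\lambda/\partial\theta_i$ are linearly independent. Thus (\ref{eq:model}) is the general log-linear model of \citet[Section 2]{okudo2025}.

We observe an independent sample $x^n$ of size $n$ and predict a further observation $y$. For a prior $\pi$, the Bayesian predictive density $p_\pi(y\mid x^n)$ is the posterior mean of the density $p(y;\theta,\beta)$, and its KL risk is
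\[
 \rho_n(\pi)=E\left[\log\frac{p(y;\theta,\beta)}{p_\pi(y\mid x^n)}\right].
\]
Write $g$ for the Fisher information matrix in the coordinates $(\theta,\beta)$, $(g^{ab})$ for its inverse and $|g|$ for its determinant. The Jeffreys prior and the shrinkage prior are
\[
 \pi_J(\theta,\beta)=|g|^{1/2},\qquad \pi_S(\theta,\beta)=1.
\]
We use the risk expansion for regular models in \citet[equation (4)]{komaki2006}. For a smooth positive prior $\pi$ and $f=\pi/\pi_J$, it states that
\begin{equation}\label{eq:komaki}
 \rho_n(\pi_J)-\rho_n(\pi)=\frac{G(\pi)}{n^2}+\mathrm{o}(n^{-2}),\qquad
 G(\pi)=\frac12\sum_{a,b}g^{ab}(\partial_a\log f)(\partial_b\log f)-\frac{\Delta f}{f},
\end{equation}
where
\begin{equation}\label{eq:laplacian}
 \Delta f=|g|^{-1/2}\sum_{a,b}\partial_a\bigl(|g|^{1/2}g^{ab}\partial_bf\bigr).
\end{equation}
As in \cite{okudo2025}, asymptotic dominance refers to this pointwise comparison at order $n^{-2}$. In particular, if $\Delta f<0$ everywhere, then $G(\pi)>0$ everywhere and $\pi$ asymptotically dominates $\pi_J$.

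\citet[Theorem 2.1]{okudo2025} establish $\Delta(\pi_S/\pi_J)<0$ in the following way. After finding the blocks of $g$, they diagonalize the Hadamard product $R\circ R^{-1}$ by a cyclic convolution and write $|g|$ as a product of $p$ factors. They express the Hessian of the logarithm of each factor through the Hessian of a log-sum-exp function, and finally show that these $p$ matrices have no common null vector. We know of no other proof.

We keep their starting point, namely (\ref{eq:komaki}) and the block form of $g$, which we rederive. The diagonalization, the product formula and the analysis of the Hessians are replaced by one observation: $|g|$ is a sum of exponentials with nonnegative coefficients. This turns $-\Delta f/f$ into a variance, whose sign can be read off without computing the coefficients in general. The device of expanding a determinant in this way is known. \citet[Proposition 6]{barthe1998} used the Cauchy--Binet formula to prove that $\log|\sum_ie^{t_i}v_iv_i^\top|$ is convex in $t$. The probability distribution that results below is a determinantal point process of the kind called an $L$-ensemble; see, for example, \cite{kulesza2011}.

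Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:optimal}, which is not needed for it, uses the same variance formula to recover the optimality results of \cite{okudo2025}.

\section{Dominance of the shrinkage prior}\label{sec:main}

An invertible linear change of $\theta$ keeps $\pi_S$ uniform. Since the $a_k$ span $\mathbb{R}^d$, we may therefore assume that $\sum_ka_ka_k^\top=2I_d$. The first lemma is the block form found by \cite{okudo2025}.

\begin{lem}\label{lem:metric}
The Fisher information matrix is $g=\diag(I_d,\ I_p+R\circ R^{-1})$.
\end{lem}

\begin{proof}
Put $A=\sum_k(a_k^\top\mathrm{d}\theta)\,q_kq_k^*$ and $B=\diag(\mathrm{d}\beta_1,\dots,\mathrm{d}\beta_p)$. Then $\mathrm{d}R=RA=AR$ and
\[
 \Sigma^{-1}\mathrm{d}\Sigma=D^{-1}(A+B+R^{-1}BR)D.
\]
Each diagonal entry of $A$ equals $p^{-1}\sum_ka_k^\top\mathrm{d}\theta=0$, so $\tr(AR^{-1}BR)=\tr(AB)=0$. Hence the Gaussian Fisher metric is
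\[
 \tfrac12\tr\{(\Sigma^{-1}\mathrm{d}\Sigma)^2\}
 =\tfrac12\tr(A^2)+\tr(B^2)+\tr(BR^{-1}BR)
 =\|\mathrm{d}\theta\|^2+\mathrm{d}\beta^\top(I_p+R\circ R^{-1})\,\mathrm{d}\beta. \qedhere
\]
\end{proof}

For a set $S\subseteq\{1,\dots,p\}^2$ of index pairs, let $w_S=\sum_{(k,l)\in S}(a_k-a_l)$.

\begin{lem}\label{lem:expansion}
There are constants $\kappa_S\geq0$, positive when $S$ consists of one pair, such that
\[
 |g|=\sum_S\kappa_S\exp(w_S^\top\theta).
\]
\end{lem}

\begin{proof}
Let $V$ be the constant $p\times p^2$ matrix with columns $q_k\circ q_l$, and let $T$ be the $p^2\times p^2$ diagonal matrix with entries $\lambda_k/\lambda_l$. Bilinearity of the Hadamard product gives
\[
 R\circ R^{-1}=\sum_{k,l}\frac{\lambda_k}{\lambda_l}(q_k\circ q_l)(q_k\circ q_l)^*=VTV^*.
\]
Recall that $|I+XY|=|I+YX|$, and that $|I+M|$ is the sum of all principal minors of $M$, the empty one being $1$. Therefore
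\[
 |g|=|I+TV^*V|=\sum_S|V_S^*V_S|\prod_{(k,l)\in S}\frac{\lambda_k}{\lambda_l},
\]
where $V_S$ consists of the columns indexed by $S$. The product is $\exp(w_S^\top\theta)$. The Gram determinant $\kappa_S=|V_S^*V_S|$ is nonnegative, and for $S=\{(k,l)\}$ it equals $\|q_k\circ q_l\|^2=1/p$.
\end{proof}

We can now prove the theorem of Okudo and Sei.

\begin{thm}\label{thm:main}
In the model (\ref{eq:model}), $\Delta(\pi_S/\pi_J)<0$ at every $(\theta,\beta)$. Consequently $G(\pi_S)>0$ everywhere, and $p_{\pi_S}$ asymptotically dominates $p_{\pi_J}$ under the KL risk.
\end{thm}

\begin{proof}
Let $\psi(\theta)=\log|g|$. By Lemma~\ref{lem:expansion},
\begin{equation}\label{eq:family}
 P_\theta(S)=\kappa_S\exp\{w_S^\top\theta-\psi(\theta)\}
\end{equation}
is an exponential family on a finite set, with statistic $W=w_S$. Differentiating $\sum_SP_\theta(S)=1$ twice gives the usual identities $\nabla\psi=E_\theta W$ and $\nabla^2\psi=\mathrm{Cov}_\theta(W)$.

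The ratio $f=\pi_S/\pi_J=e^{-\psi/2}$ depends only on $\theta$ and satisfies $|g|^{1/2}\partial_{\theta_i}f=-\frac12\partial_{\theta_i}\psi$. So (\ref{eq:laplacian}) and Lemma~\ref{lem:metric} yield
\[
 \frac{\Delta f}{f}=-\frac12\sum_{i=1}^d\partial_{\theta_i}^2\psi=-\frac12E_\theta\|W-E_\theta W\|^2.
\]
The vector $W$ takes each value $a_k-a_l$, including $0$, with positive probability. The $a_k$ are not all equal, because they sum to zero and span $\mathbb{R}^d$. Hence $W$ is nonconstant and $\Delta f<0$. The rest follows from (\ref{eq:komaki}).
\end{proof}

The proof uses only that $R$ is real and that $q_1,\dots,q_p$ are orthonormal with all entries of modulus $p^{-1/2}$. The theorem therefore holds for any such basis, with the second condition in (\ref{eq:conditions}) replaced by the requirement that $R$ be real. Examples are the columns of a normalized Hadamard matrix or of a Kronecker product of Fourier matrices.

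\section{Optimality among powers of the Jeffreys prior}\label{sec:optimal}

We now compare the priors $\pi_c(\theta,\beta)=\pi_J(\theta,\beta)^c$ for $c\in\mathbb{R}$. The choice $c=0$ gives $\pi_S$.

\subsection{General log-linear model}

For each of these priors, the improvement in risk is determined by the first two moments of $W$ under (\ref{eq:family}).

\begin{prop}\label{prop:gain}
With the normalization $\sum_ka_ka_k^\top=2I_d$,
\begin{equation}\label{eq:gain}
 G(\pi_c)=\frac{1-c}{2}\,E_\theta\|W-E_\theta W\|^2+\frac{1-c^2}{8}\,\|E_\theta W\|^2.
\end{equation}
In particular, $\pi_c$ asymptotically dominates $\pi_J$ whenever $-1\leq c<1$.
\end{prop}

\begin{proof}
For $f=\pi_c/\pi_J=e^{(c-1)\psi/2}$, formula (\ref{eq:laplacian}) gives
\[
 \frac{\Delta f}{f}=\frac{c-1}{2}\,e^{-c\psi/2}\sum_i\partial_{\theta_i}\bigl(e^{c\psi/2}\partial_{\theta_i}\psi\bigr)
 =\frac{c-1}{2}\Bigl(\sum_i\partial_{\theta_i}^2\psi+\frac c2\|\nabla\psi\|^2\Bigr).
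\]
Subtracting this from $(c-1)^2\|\nabla\psi\|^2/8$, as prescribed by (\ref{eq:komaki}), we get (\ref{eq:gain}). For $-1\leq c<1$ the first term of (\ref{eq:gain}) is positive and the second is nonnegative.
\end{proof}

Along suitable rays the variance vanishes in the limit, which singles out $c=0$.

\begin{thm}\label{thm:optimal}
Suppose that $\lambda_k(\theta_0)>1$ for $k=2,\dots,p$. There is a vector $w_*\neq0$ such that, for $\theta=r\theta_0$ and every $c$,
\[
 \lim_{r\to\infty}G(\pi_c)=\frac{1-c^2}{8}\,\|w_*\|^2.
\]
This limit is largest exactly when $c=0$.
\end{thm}

\begin{proof}
For $m=1,\dots,p$, let $C_m$ be the class of pairs $(k,l)$ with $k+l-1\equiv m\pmod p$. For such a pair $q_k\circ q_l=p^{-1/2}q_m$. Thus $\kappa_S>0$ if and only if $S$ contains at most one pair from each class. By (\ref{eq:conditions}), pairs in $C_1$ contribute nothing to $w_S$.

Put $u_k=a_k^\top\theta_0$, so that $u_2,\dots,u_p>0$ and $-u_1=u_2+\dots+u_p$. Fix $m\geq2$. The pair $(m,1)\in C_m$ contributes $u_m-u_1>-u_1>0$ to $w_S^\top\theta_0$. Every other pair $(k,l)\in C_m$ has $l\geq2$ and contributes $u_k-u_l<u_k\leq-u_1$. So, among the sets with $\kappa_S>0$, all maximizers of $w_S^\top\theta_0$ have
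\[
 w_S=w_*:=\sum_{m=2}^p(a_m-a_1)=-pa_1\neq0.
\]
As $r\to\infty$, the distribution $P_{r\theta_0}$ concentrates on these maximizers. The mean of $W$ tends to $w_*$ and its covariance tends to $0$, so (\ref{eq:gain}) gives the limit.
\end{proof}

\subsection{Full and exchangeable models}

In the coordinates of \cite{okudo2025}, the full model has
\[
 \lambda(\theta)=(e^{-\theta_1-\dots-\theta_{p-1}},e^{\theta_1},\dots,e^{\theta_{p-1}}),\qquad \theta_j=\theta_{p-j},\qquad d=\lfloor p/2\rfloor,
\]
and the exchangeable model has $\lambda(\theta)=(e^{-(p-1)\theta},e^\theta,\dots,e^\theta)$ with $d=1$.

\begin{cor}
In either model, let $\theta=r\theta_0$, where all coordinates of $\theta_0$ are positive. Then $\pi_S$ is the unique maximizer of $\lim_{r\to\infty}G(\pi_c)$ among the priors $\pi_c$.
\end{cor}

\begin{proof}
In both cases $\lambda_k(\theta_0)>1$ for $k\geq2$. This condition is unaffected by a linear change of coordinates, so Theorem~\ref{thm:optimal} applies.
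\end{proof}

This recovers Theorem 3.1 and Corollary 3.1 of \cite{okudo2025}. Their Proposition 3.1 gives dominance for $-1\leq c<1$ in the exchangeable model, and formula (\ref{eq:gain}) extends it to every log-linear model.

\begin{thebibliography}{5}

\bibitem[Barthe(1998)]{barthe1998}
F.~Barthe.
\newblock On a reverse form of the Brascamp--Lieb inequality.
\newblock \emph{Inventiones Mathematicae}, 134:335--361, 1998. arXiv:math/9705210.

\bibitem[Komaki(2006)]{komaki2006}
F.~Komaki.
\newblock Shrinkage priors for Bayesian prediction.
\newblock \emph{Annals of Statistics}, 34:808--819, 2006.

\bibitem[Kulesza and Taskar(2011)]{kulesza2011}
A.~Kulesza and B.~Taskar.
\newblock Learning determinantal point processes.
\newblock In \emph{Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence}, 2011. arXiv:1202.3738.

\bibitem[Okudo and Sei(2025)]{okudo2025}
M.~Okudo and T.~Sei.
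\newblock Shrinkage priors for circulant correlation structure models.
\newblock arXiv:2504.12615, 2025.

\bibitem[Sei and Komaki(2022)]{sei2022}
T.~Sei and F.~Komaki.
\newblock A correlation-shrinkage prior for Bayesian prediction of the two-dimensional Wishart model.
\newblock \emph{Biometrika}, 109:1173--1180, 2022.

\end{thebibliography}

\end{document}
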